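\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,booktabs}
\usepackage[colorlinks,citecolor=blue,linkcolor=blue]{hyperref}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\op}{\mathrm{op}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{Thm}{Theorem}
\newtheorem{Lem}{Lemma}
\newtheorem{Ass}{Assumption}
\newtheorem{Cor}{Corollary}

\title{Optimal Two-Sample Test for Stochastic Block Models via the Sum of the Adjacency Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two networks on the same $n$ nodes are often compared through stochastic block models. Fu, Hu, Keita and Liu based such a comparison on the fact that the sum of the two adjacency matrices has binomial entries when the models agree. In this article, we determine how much information this sum contains. For $K\le n/\log^4n$ communities, none of them very small, and edge probabilities at most $\rho$, we prove that the minimax separation in squared Frobenius distance is of order
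$\min\{n^2\rho^2,\ \rho(n\log K+K\sqrt{n\log K})\}$.
The lower bound holds for all tests that see both networks. It is attained, at every sparsity level, by a statistic that sees only their sum, and the same statistic estimates the distance at this rate. Further, we show that adding the networks has a computational cost. In polynomial time, a squared distance of order $n\rho\sqrt K$ can be detected from the two networks. For $K\le\min\{n^{1/5},n\rho\}$, low-degree polynomials of their sum need order $n\rho K/\log^2K$, which a singular value statistic attains up to the logarithm.
\end{abstract}

\section{Introduction}\label{Introduction}

The stochastic block model \cite{Holland} is the basic model for a network with communities. A label map $g:[n]\to[K]$ assigns the nodes to communities, and nodes $i\neq j$ are joined independently with probability $B_{g(i)g(j)}$, where $B$ is a symmetric $K\times K$ matrix. For one network, the effect of a growing $K$ is well understood. Lei \cite{Lei} gave a goodness-of-fit test that allows $K$ to diverge. When all entries of $B$ are at most $\rho$, the edge-probability matrix can be estimated with squared Frobenius error $\min\{n^2\rho^2,\rho(n\log K+K^2)\}$, and this is optimal \cite{GLZ,KTV}.

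Less is known about comparing two networks. Optimal tests for general edge probabilities are available when each population supplies several networks \cite{Ghosh,Chatterjee,Dan}. With one network from each, Ghoshdastidar et al.\ \cite{Ghosh} showed that testing in the Frobenius norm is impossible without further structure. Their spectral norm test, applied to block models that are not too sparse, detects a squared distance of order $n\rho K$. Jin et al.\ \cite{JKLM} proved that a signed count of four-cycles attains the optimal phase transition for fixed $K$. Changes in the memberships alone are studied in \cite{Gangrade,Brahma}.

Fu et al.\ \cite{Fu} asked for a test that uses a single pair of networks, allows $K$ to diverge, and detects small differences. They observed that the sum of the two adjacency matrices has binomial entries under the null hypothesis. They centered this sum using the geometric mean of two separately fitted models, and obtained a Tracy--Widom null limit for dense networks with $K=O(n^{1/6-\tau})$. They did not determine how small a difference can be detected,\footnote{We do not use the power bound in Theorem 2 of \cite{Fu}. For fixed $K$ it gives a singular value of order $n$, whereas the residual matrix has entries of order $n^{-1/2}$ and hence singular values $O(\sqrt n)$.} and they left open the sparse, degree-corrected and mixed membership cases.

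Specifically, let $X$ and $Y$ be independent adjacency matrices from block models $(g_x,B_x)$ and $(g_y,B_y)$, with edge probabilities $P$ and $Q$. Put $\theta=\sum_{i<j}(P_{ij}-Q_{ij})^2$. We consider the problem
\begin{equation}\label{eq:problem}
H_0:\theta=0\quad\mathrm{v.s.}\quad H_1:\theta\ge\varepsilon .
\end{equation}
We ask for the smallest $\varepsilon$ at which it can be solved, and whether the sum $S=X+Y$ is enough to solve it. The sum does not record which network an edge came from. It identifies neither $P$ nor $Q$, and it can erase the communities entirely \cite{PR}. None of the tests above can be computed from it.

In this paper, we show that the sum nevertheless loses nothing in the minimax rate, and that it does lose a polynomial factor for low-degree tests. Table \ref{tab} summarizes the results. To our knowledge, the first row is new for growing $K$ even when both networks are observed. Our statistic also estimates $\theta$ at this rate. Its error is $o(n^2\rho^2)$ as soon as $n\rho\gg\log K+K\sqrt{(\log K)/n}$, while estimating $P$ to that accuracy needs $n\rho\gg\log K+K^2/n$. For example, with $K=n^{3/4}$, the distance between two models can be measured at degrees near $n^{1/4}$, although the models cannot be estimated below degree $n^{1/2}$.

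\begin{table}[h]
\centering
\caption{Order of the smallest detectable $\theta/(n\rho)$ when all communities have at least 16 nodes. All entries are capped at $n\rho$. The lower bounds in the second row concern low-degree polynomials and are proved for $K\le\min\{n^{1/5},n\rho\}$.}\label{tab}
\smallskip
\begin{tabular}{lcc}
\toprule
 & $X$ and $Y$ observed & only $X+Y$ observed\\ \midrule
all tests & $\log K+K\sqrt{(\log K)/n}$ & $\log K+K\sqrt{(\log K)/n}$\\
polynomial time & $\sqrt K$ & between $K/\log^2K$ and $K$\\
\bottomrule
\end{tabular}
\end{table}

The procedure rests on one identity. Let $M=P+Q$, and let $N_2$ be the number of pairs with $S_{ij}=2$. Then
\begin{equation}\label{eq:identity}
\theta=\sum_{i<j}M_{ij}^2-4\,\bbE N_2 .
\end{equation}
Thus $\theta/4$ is the deficit of double edges relative to the binomial law, and it remains to estimate $\sum M_{ij}^2$ from one noisy copy of $M$. The labels cannot be recovered in general, so we search over all of them. This needs an estimator that is nearly unbiased and fails with probability $K^{-2n}$, even when most blocks contain no edge. Constructing one is the main step of the upper bound.

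We use the following notation. A symmetric matrix is identified with the vector of its entries, indexed by the unordered pairs $e=\{i,j\}$ with $i\ne j$. The symbols $\ip{\cdot}{\cdot}$, $\|\cdot\|$ and $\|\cdot\|_\infty$ refer to such vectors. For a matrix, $\|\cdot\|_\op$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. The letters $c,C$ denote positive constants that may change between lines, and $a\lesssim b$ means $a\le Cb$.

Section \ref{method} defines the statistic and states its optimality. Section \ref{Computation} treats efficient tests, and Section \ref{Discussion} lists the limits of the results. The proofs are collected in the Appendix.

\section{A Two-Sample Test Based on the Sum of Two Networks}\label{method}

Let $2\le K\le n$, $0<\rho\le1$ and $m\ge1$ be given. All three may depend on $n$.

\begin{Ass}\label{Ass:1}
The entries of $B_x$ and $B_y$ lie in $[0,\rho]$.
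\end{Ass}
\begin{Ass}\label{Ass:2}
Each of $g_x$ and $g_y$ has at most $K$ nonempty communities, and each of these has at least $m$ nodes.
\end{Ass}

We assume no separation between communities and no lower bound on the degrees. We consider $m\ge16$, which covers the balanced models of \cite{Fu}, and $m=1$, which allows arbitrary community sizes. The rate is
\[
r_n=\min\Big\{n^2\rho^2,\ \rho\big(n\log K+K\sqrt{n\log K}\big)+\rho^2K^2\,\one(m=1)\Big\}.
\]

For label maps $g,h$, let $V_{g,h}$ be the linear space of all vectors $(B_{g(i)g(j)}+B'_{h(i)h(j)})_{i<j}$ with $B,B'$ real and symmetric. Let $\cV$ be the family of these spaces over all $g,h$ allowed by Assumption \ref{Ass:2}, and set
\[
t=2n\log K,\qquad D=\max\{K(K+1),t\},\qquad \kappa=\sqrt{D/t}\ge1 .
\]
Then $|\cV|\le e^t$, each member has dimension at most $D$, and $M$ lies in some $V^*\in\cV$. Our first estimator of $\|M\|^2$ is calculated as follows.

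\begin{enumerate}
\item For each pair $e$, toss an independent fair coin $\omega_e\in\{0,1\}$. Put $S'_e=2\omega_eS_e$ and $S''_e=2(1-\omega_e)S_e$.
\item For each space $W=V+V'$ with $V,V'\in\cV$, let
\[
\widehat v_W=\arg\min\{\|v-S'\|:\ v\in W,\ \|v\|_\infty\le4\kappa\rho\},\qquad F_W=\ip{\widehat v_W}{S''}.
\]
\item Let $\widehat F_1=\min_{V\in\cV}\max_{V'\in\cV}F_{V+V'}$.
\end{enumerate}

The box in step 2 is wider than the range of $M$ by a factor of order $\kappa$. A narrower box gives a larger bias, and a wider one gives heavier tails. This is the trade-off behind truncated mean estimators \cite{Catoni}. Step 3 resembles the pairwise method used for linear functionals on unions of convex sets \cite{JN}.

The two halves $S'$ and $S''$ are dependent, which causes an error of order $\rho^2D$. This error is harmless when $\rho\kappa\le1$, and it is unavoidable when $m=1$. For the remaining case we use a second estimator, in the spirit of leave-out estimators of variance components \cite{KSS}. When $m\ge16$, Lemma \ref{Lem:L} constructs for each $V\in\cV$ a positive semidefinite matrix $L_V$ that has unit diagonal and vanishes on $V$. Let
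\[
\widehat F_2=\max_{V\in\cV}\ip{S}{(I-L_V)S}.
\]
In view of \eqref{eq:identity}, the test statistic is
\begin{equation}\label{eq:T}
T_n=\begin{cases}\widehat F_2-4N_2,& \text{if } m\ge16\text{ and }\rho\kappa>1,\\ \widehat F_1-4N_2,&\text{otherwise.}\end{cases}
\end{equation}
In the trivial case $r_n=n^2\rho^2$ we put $T_n=0$. The statistic depends on the networks only through $S$.

\subsection{The Size and the Power}

\begin{Thm}\label{Thm:upper}
For each $\alpha\in(0,1)$ there are $C_\alpha$ and $n_\alpha$ with the following property. If $n\ge n_\alpha$ and Assumptions \ref{Ass:1} and \ref{Ass:2} hold with $m=1$ or $m\ge16$, then
\[
\bbP\{|T_n-\theta|>C_\alpha r_n\}\le\alpha .
\]
\end{Thm}

The bound holds at every value of $\theta$. Hence $T_n\pm C_\alpha r_n$ is a confidence interval for $\theta$, and we may test approximate equality as well as \eqref{eq:problem}, which is the case $\theta_0=0$ below.

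\begin{Cor}\label{Cor:test}
Under the conditions of Theorem \ref{Thm:upper}, let $\theta_0\ge0$. The rule that rejects when $T_n>\theta_0+C_\alpha r_n$ has size at most $\alpha$ for the hypothesis $\theta\le\theta_0$. Its power is at least $1-\alpha$ whenever $\theta>\theta_0+2C_\alpha r_n$.
\end{Cor}

The estimator $\widehat F_1$ uses only the number and the dimensions of the spaces in $\cV$. It therefore extends to degree correction and to mixed membership with boundedly many communities per node.

\begin{Cor}\label{Cor:dc}
Fix $s_0\ge1$. Suppose that $P_{ij}=\pi_i^\top B_x\pi_j$, where $B_x$ satisfies Assumption \ref{Ass:1} and each $\pi_i\in[0,1]^K$ has sum at most one and at most $s_0$ nonzero entries. Suppose that $Q$ has the same form, with its own parameters. For large $n$, a statistic of $S$ estimates $\theta$ with error at most
\[
C_{\alpha,s_0}\min\big\{n^2\rho^2,\ \rho\big(n\log n+K\sqrt{n\log n}\big)+\rho^2K^2\big\}
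\]
with probability at least $1-\alpha$.
\end{Cor}

\subsection{The Lower Bound}

The next theorem shows that access to $X$ and $Y$ separately does not improve the rate.

\begin{Thm}\label{Thm:lower}
For each $\alpha\in(0,1)$ there are $c_\alpha>0$ and $n_\alpha$ with the following property. Let $n\ge n_\alpha$, $2\le K\le n/\log^4n$, and either $m=1$ or $16\le m\le n/(2K)$. Then every test $\phi$ based on $(X,Y)$ satisfies
\[
\sup_{\theta=0}\bbP\{\phi=1\}+\sup_{\theta\ge c_\alpha r_n}\bbP\{\phi=0\}\ge1-\alpha,
\]
where the suprema run over the models that satisfy Assumptions \ref{Ass:1} and \ref{Ass:2}.
\end{Thm}

An estimator of $\theta$ gives a test. So, in this range, $r_n$ is the minimax rate both for testing and for estimating $\theta$, whether one observes $(X,Y)$ or only $X+Y$. The models of Corollary \ref{Cor:dc} include the block models with $m=1$. That corollary is therefore also optimal in this range when $K\ge n^\gamma$ for a fixed $\gamma>0$. The term $K\sqrt{n\log K}$ is analogous to the detection threshold for high-dimensional Gaussian mixtures found by Banks et al.\ \cite{Banks}, who also use a conditional second moment argument.

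\section{Computation}\label{Computation}

The statistic $T_n$ searches over all labels and takes exponential time. We now consider efficient tests. Let $Z=X-Y$, and define
\[
T^{\rm cyc}=\sum_{i,j,k,l\ \rm distinct}Z_{ij}Z_{jk}Z_{kl}Z_{li},\qquad
T^{\rm row}=\max_{i\ne j}\max\{|(ZX)_{ij}|,|(ZY)_{ij}|\}.
\]
The first is the statistic of Jin et al.\ \cite{JKLM}. It can miss changes that are confined to a few nodes, and the second is designed for those. For the sum, let
\[
T^{\rm sv}=\frac12\sum_{j=1}^{2K}\sigma_j(S)^2-4N_2,
\]
where $\sigma_j(S)$ is the $j$th largest singular value of the $n\times n$ matrix $S$.

\begin{Thm}\label{Thm:poly}
Fix $\alpha\in(0,1)$. Suppose that Assumptions \ref{Ass:1} and \ref{Ass:2} hold, $K\le n/\log^4n$, and $n$ is large. There are constants $C_1,C_2$, depending only on $\alpha$, such that the following hold.
\begin{enumerate}
\item[(i)] Let $m\ge2$. Reject $H_0$ if $T^{\rm cyc}>C_1n^2\rho^2$, or if $\rho\ge K^{-1/2}$ and $T^{\rm row}>n\rho/\sqrt K$. This test has size at most $\alpha$, and power at least $1-\alpha$ when $\theta\ge C_2n\rho\sqrt K$.
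\item[(ii)] If $n\rho\ge\log n$, then $\bbP\{|T^{\rm sv}-\theta|>C_2n\rho K\}\le\alpha$.
\end{enumerate}
\end{Thm}

For lower bounds we use low-degree polynomials, a standard proxy for efficient algorithms. Consider two priors on $(P,Q)$, and let $\bbE_0,\bbE_1$ denote expectations under the two resulting laws of the data. We call the priors \emph{low-degree indistinguishable} if every polynomial $f$ of the data of degree at most $n^{1/40}$ satisfies
\[
|\bbE_1f-\bbE_0f|\le\alpha\sqrt{\Var_0f}.
\]

\begin{Thm}\label{Thm:lowdeg}
Fix $\alpha\in(0,1)$. There are $c>0$ and $K_0$ such that the following holds for large $n$, $K_0\le K\le\min\{n^{1/5},n\rho\}$ and $m\le n/(2K)$. In each case below there are two low-degree indistinguishable priors under which, with probability $1-o(1)$, Assumptions \ref{Ass:1} and \ref{Ass:2} hold and $\theta$ is as stated.
\begin{enumerate}
\item[(i)] Data $(X,Y)$: $\theta=0$ against $\theta\ge cn\rho\sqrt K$.
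\item[(ii)] Data $X+Y$: $\theta=0$ against $\theta\ge cn\rho K/\log^2K$.
\item[(iii)] Data $(X,Y)$: $\theta\le\theta_0$ against $\theta\ge\theta_0+cn\rho K/\log^2K$, for some $\theta_0$.
\end{enumerate}
\end{Thm}

Part (i) matches Theorem \ref{Thm:poly}(i). Part (ii) shows that adding the networks costs low-degree tests a further factor of at least $\sqrt K/\log^2K$. Part (iii) shows that estimating the distance carries the same cost, even with both networks. Neither cost exists for unrestricted procedures. Luo and Gao \cite{LuoGao} found a similar low-degree barrier near $n\rho K$ for estimating the whole matrix $P$. By part (iii), the barrier is already present for the single number $\theta$.

\section{Discussion}\label{Discussion}

We have found the minimax rate for comparing two stochastic block models from one observation of each. The departure of $X+Y$ from the binomial law, which motivated the test of Fu et al.\ \cite{Fu}, is enough to attain it. In the worst case, the benefit of knowing which network each edge came from is computational.

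The results are theoretical and have several limits. The procedures take the bounds $K$ and $\rho$ as inputs, and we have not optimized their constants or derived limiting distributions. Theorem \ref{Thm:lower} does not cover $K>n/\log^4n$, and we have not determined the rate for $2\le m\le15$. Theorem \ref{Thm:lowdeg} is a statement about polynomials, so it is evidence of computational hardness and not a proof of it. It would be interesting to extend it beyond $K=n^{1/5}$ and to decide whether the factor $\log^2K$ can be gained by an efficient test.

\section{Appendix}

Write $\xi=S-M$. Its entries are independent and centered, and $0\le M_e\le2\rho$. Besides the inequalities of Hoeffding and Bernstein, we use the following known facts.

\begin{enumerate}
\item[(F1)] (Talagrand's inequality \cite{KR}.) Let $\zeta_e$ be independent and centered, and let $Z=\sup_{u\in U}\ip{u}{\zeta}$ for a compact symmetric set $U$. If $|u_e\zeta_e|\le b$ and $\Var\ip{u}{\zeta}\le v$ for all $u\in U$, then $\bbP\{Z>C(\bbE Z+\sqrt{vx}+bx)\}\le e^{-x}$.
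\item[(F2)] (\cite[Theorem 1.1]{Zhou}.) Let $\zeta_e=\delta_e\eta_e$, where all variables are independent, $\delta_e$ is Bernoulli with mean at most $q$, and $\eta_e$ is centered with $|\eta_e|\le2$. If $A$ has zero diagonal, then
$\bbP\{|\ip{\zeta}{A\zeta}|>y\}\le2\exp(-c\min\{y^2/(q^2\|A\|_F^2),\,y/\|A\|_\op\})$.
\item[(F3)] (\cite[Theorem 1.5]{Tropp}.) If $A_i$ are fixed $k\times k$ matrices with $\|\sum A_iA_i^\top\|_\op\le v$ and $\|\sum A_i^\top A_i\|_\op\le v$, and $\epsilon_i$ are independent uniform signs, then $\bbP\{\|\sum\epsilon_iA_i\|_\op>x\}\le2ke^{-x^2/(2v)}$.
\item[(F4)] (\cite{JP}.) If $(n_c)$ is multinomial and $f\ge0$ is nondecreasing, then $\bbE\prod_cf(n_c)\le\prod_c\bbE f(n_c)$.
\item[(F5)] (\cite[Theorem 5.2]{LR}.) If a graph $X$ has independent edges with probabilities at most $\rho$, and $n\rho\ge\log n$, then $\|X-\bbE X\|_\op\le C\sqrt{n\rho}$ with probability at least $1-1/n$.
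\item[(F6)] If $\bbE e^{xZ}\le e^{vx^2/2}$ for all real $x$, then $\bbE e^{yZ^2}\le(1-2yv)^{-1/2}$ for $0\le y<1/(2v)$. This follows by taking $x$ to be an independent $N(0,2y)$ variable.
\end{enumerate}

\begin{Lem}\label{Lem:uniform}
Let $W$ be a linear space of dimension at most $2D$. Let $\zeta_e$ be independent and centered, with $|\zeta_e|\le4$ and $\bbE\zeta_e^2\le8\rho$. With probability at least $1-e^{-2t}$,
\[
|\ip{u}{\zeta}|\lesssim\sqrt{\rho D}\,\|u\|+\rho D\qquad\text{for all }u\in W\text{ with }\|u\|_\infty\le6\kappa\rho .
\]
\end{Lem}

\begin{proof}
Let $Z$ be the supremum of $\ip{u}{\zeta}$ over those $u$ that also satisfy $\|u\|^2\le\rho D$. The projection of $\zeta$ on $W$ has expected squared norm at most $16\rho D$, so $\bbE Z\le4\rho D$. Apply (F1) with $v=8\rho^2D$, $b=24\kappa\rho$ and $x=2t$. Since $\kappa t=\sqrt{Dt}\le D$, it gives $Z\lesssim\rho D$. A vector of larger norm is handled by scaling it down to norm $\sqrt{\rho D}$.
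\end{proof}

\begin{Lem}\label{Lem:HW}
If $A$ has zero diagonal and $x\ge1$, then with probability at least $1-e^{-x}$,
\[
|\ip{\xi}{A\xi}|\lesssim\rho\|A\|_F\sqrt x+\|A\|_\op\,x .
\]
\end{Lem}

\begin{proof}
Let $\tilde S$ be an independent copy of $S$, and let $\zeta=S-\tilde S$. Each $\zeta_e$ is symmetric, bounded by 2, and nonzero with probability at most $4\rho$. Hence (F2) applies with $q=4\rho$. Integrating the tail bound shows that the $L^x$ norm of $\ip{\zeta}{A\zeta}$ is at most $C(\rho\|A\|_F\sqrt x+\|A\|_\op x)$. Because the diagonal is zero, $\bbE\{\ip{\zeta}{A\zeta}\mid S\}=\ip{\xi}{A\xi}$. Jensen's and Markov's inequalities finish the proof.
\end{proof}

The next lemma is the only part of Theorem \ref{Thm:upper} that uses the community sizes. Its second half is a quantitative form of the ellipsoid fitting construction of Saunderson et al.\ \cite{SCPW}.

\begin{Lem}\label{Lem:L}
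Let $m\ge16$ and $V\in\cV$. There is a symmetric matrix $L_V$ with unit diagonal such that $L_Vv=0$ for all $v\in V$, $0\preceq L_V\preceq2I$, and $\|I-L_V\|_F^2\le5D$.
\end{Lem}

\begin{proof}
Let $V=V_{g,h}$ and fix $e=\{i,j\}$. Choose disjoint sets $I_0,J_0$ of seven nodes each, both avoiding $i$ and $j$, with $g=g(i)$ on $I_0$ and $h=h(j)$ on $J_0$. For $v\in V$, $i'\in I_0$ and $j'\in J_0$, we have
\[
v_{ij}=v_{i'j}+v_{ij'}-v_{i'j'},
\]
as one checks separately for the two summands of $v$. Average over $i',j'$. This writes $v_e$ as a combination of other coordinates, with squared coefficients summing to $2/7+1/49=15/49$. By Cauchy--Schwarz, $v_e^2\le\frac{15}{49}(\|v\|^2-v_e^2)$, so $v_e^2\le\|v\|^2/4$. Thus the orthogonal projection $\Pi$ on $V$ has diagonal entries $\ell_e\le1/4$.

We look for $L_V=(I-\Pi)\Lambda(I-\Pi)$ with $\Lambda=\mathrm{diag}(\lambda_e)$. Its diagonal entries equal one if and only if
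\[
\lambda_e=(1-\ell_e)^{-2}\Big(1-\sum_{f\ne e}\Pi_{ef}^2\lambda_f\Big)\quad\text{for all }e .
\]
Since $\sum_{f\ne e}\Pi_{ef}^2=\ell_e(1-\ell_e)$, the right side maps the cube $\{0\le\lambda_e\le16/9\}$ into itself and contracts the maximum norm by the factor $1/3$. So it has a fixed point, and the equation gives $|\lambda_e-1|\le4\ell_e$. Finally, $I-L_V=\Pi+(I-\Pi)(I-\Lambda)(I-\Pi)$, so $\|I-L_V\|_F^2\le D+16\sum_e\ell_e^2\le5D$.
\end{proof}

\subsection{Proof of Theorem \ref{Thm:upper}}

Since $\theta\le n^2\rho^2$, the trivial case is clear. Put $F^*=\|M\|^2+2\ip{M}{\xi}$. By \eqref{eq:identity}, $F^*-4N_2$ has mean $\theta$, and its variance is $O(n^2\rho^2)$. Hence
\begin{equation}\label{eq:cheb}
\bbP\{|F^*-4N_2-\theta|>C_\alpha n\rho\}\le\alpha/2 .
\end{equation}
We will show that each of the following bounds holds with probability at least $1-Ce^{-t}$:
\begin{align}
|\widehat F_1-F^*|&\lesssim\rho\sqrt{Dt}+\rho^2D,\label{eq:F1}\\
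|\widehat F_2-F^*|&\lesssim\rho\sqrt{Dt}+t\qquad(m\ge16).\label{eq:F2}
\end{align}
These imply the theorem. Indeed, $\sqrt{Dt}\lesssim t+K\sqrt t$ and $\rho^2D\lesssim\rho^2K^2+\rho t$. Moreover, $\rho^2D\le\rho\sqrt{Dt}$ if $\rho\kappa\le1$, and $t\le\rho\sqrt{Dt}$ if $\rho\kappa>1$.

\medskip\noindent\emph{Proof of \eqref{eq:F1}.}
Fix $W=V^*+V$, so that $M\in W$. Write $\widehat v=\widehat v_W$, $u=\widehat v-M$, $\xi'=S'-M$ and $\xi''=S''-M$. Then $u\in W$, $\|u\|_\infty\le6\kappa\rho$ and $\xi'+\xi''=2\xi$. Expanding the inner product gives
\begin{equation}\label{eq:expand}
F_W-F^*=-\ip{S'-\widehat v}{M}+\ip{u}{\xi''}.
\end{equation}

First, both vectors $w=(1\pm\kappa)M$ are feasible in step 2, so $\ip{S'-\widehat v}{w-\widehat v}\le0$ for both. Therefore $\kappa|\ip{S'-\widehat v}{M}|\le\ip{S'-\widehat v}{u}$, that is,
\[
\|u\|^2+\kappa\,|\ip{S'-\widehat v}{M}|\le\ip{\xi'}{u}.
\]
Lemma \ref{Lem:uniform} applies to $\xi'$ and bounds the right side by $C(\sqrt{\rho D}\|u\|+\rho D)$. Hence, with probability at least $1-e^{-2t}$,
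\begin{equation}\label{eq:u}
\|u\|^2\lesssim\rho D,\qquad|\ip{S'-\widehat v}{M}|\lesssim\rho D/\kappa=\rho\sqrt{Dt}.
\end{equation}

Next, let $q_e=\bbP\{S'_e>0\}\le\min\{\rho,1/2\}$. Since $S''_e=0$ whenever $S'_e>0$,
\[
b_e:=\bbE\{\xi''_e\mid S'\}=\frac{M_e}{1-q_e}\,\big(q_e-\one(S'_e>0)\big).
\]
The variables $b_e/\rho$ satisfy the conditions of Lemma \ref{Lem:uniform}. Together with \eqref{eq:u}, this gives $|\ip{u}{b}|\lesssim\rho^2D$ outside a further event of probability $e^{-2t}$. Given $S'$, the vector $u$ is fixed. The entries of $\xi''-b$ are then independent, centered and bounded by 4, with variances at most $16\rho$. Bernstein's inequality and \eqref{eq:u} give
\[
|\ip{u}{\xi''-b}|\lesssim\sqrt{\rho t}\,\|u\|+\kappa\rho t\lesssim\rho\sqrt{Dt}
\]
outside a further event of probability $2e^{-2t}$.

By \eqref{eq:expand} and a union bound over $V$, with probability at least $1-4e^{-t}$ every $F_{V^*+V}$ is within $C(\rho\sqrt{Dt}+\rho^2D)$ of $F^*$. This proves \eqref{eq:F1}, because
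\[
\min_VF_{V+V^*}\le\widehat F_1\le\max_{V'}F_{V^*+V'}.
\]

\noindent\emph{Proof of \eqref{eq:F2}.}
For each $V\in\cV$,
\[
\ip{S}{(I-L_V)S}-F^*=-\ip{M}{L_VM}-2\ip{L_VM}{\xi}+\ip{\xi}{(I-L_V)\xi}.
\]
By Lemmas \ref{Lem:HW} and \ref{Lem:L}, Hoeffding's inequality and a union bound, with probability at least $1-3e^{-t}$ we have for all $V$
\[
|\ip{\xi}{(I-L_V)\xi}|\lesssim\rho\sqrt{Dt}+t,\qquad
|\ip{L_VM}{\xi}|\lesssim\sqrt t\,\|L_VM\|\le\sqrt{2t\ip{M}{L_VM}} .
\]
The first two terms of the expansion therefore sum to at most $Ct$ for every $V$. Both vanish for $V=V^*$. This proves \eqref{eq:F2}. \hfill$\square$

\subsection{Proof of Corollary \ref{Cor:dc}}

Round the entries of all membership vectors down to multiples of $n^{-5}$. Each edge probability changes by at most $2s_0\rho n^{-5}$. So the law of the data changes by $o(1)$ in total variation, and $\theta$ changes by $o(\rho^2)$. For fixed membership vectors, $M$ is linear in $(B_x,B_y)$. There are at most $e^t$ rounded choices, where now $t=Cs_0n\log n$. Thus \eqref{eq:cheb} and the proof of \eqref{eq:F1} apply to this family of spaces, with $D=\max\{K(K+1),t\}$. If $n^2\rho^2$ is the smaller term in the bound, use the estimate zero. \hfill$\square$

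\subsection{Proof of Theorem \ref{Thm:lower}}

Let $p=\rho/2$ and $Q\equiv p$. Under the null hypothesis take $P\equiv p$. Under the alternative take $P=p+\delta\Omega$, where $\delta\le p$ and $\Omega$ is random with entries in $\{0,\pm1\}$.

We first dispose of the term $\rho^2K^2$. For $K=2$ it is dominated by the other terms. For $m=1$ and $K\ge3$, make $K-1$ nodes singleton communities. Let $\Omega$ consist of independent uniform signs on the pairs among them, and of zeros elsewhere. With $\delta=p$ we have $\theta\gtrsim\rho^2K^2$, and the mixture law of the data is exactly the null law.

For the other terms, define $\beta$ by $\tanh\beta=\delta^2/(p(1-p))$. For an independent copy $\Omega'$, put
\[
\Psi=\prod_e\big(1+\Omega_e\Omega'_e\tanh\beta\big)\ge0 .
\]
We condition the prior on an event $\cG$ of probability $1-o(1)$ on which Assumption \ref{Ass:2} holds. The chi-square divergence of the resulting mixture from the null law is $\bbP(\cG)^{-2}\bbE[\Psi\one_\cG\one_{\cG'}]-1$. So the two errors of any test sum to at least $1-\alpha$ for large $n$, provided that
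\begin{equation}\label{eq:second}
\bbE[\Psi\one_\cG\one_{\cG'}]\le1+\alpha^2 .
\end{equation}
In each case below, $\Omega$ has order $n^2$ nonzero entries, and we prove \eqref{eq:second} for all $\beta\le\beta_*$, where $\beta_*\le1$. Taking $\delta^2=\min\{p^2,p(1-p)\tanh\beta_*\}$ then gives $\theta\gtrsim\min\{n^2\rho^2,\rho n^2\beta_*\}$. We therefore need
\begin{equation}\label{eq:need}
n^2\beta_*\ge c_\alpha\big(n\log K+K\sqrt{n\log K}\big).
\end{equation}
Let $K_0$ be a large constant, depending on $\alpha$, which is fixed in Case 2.

\medskip\noindent\emph{Case 1: $K<K_0$.}
Let $\Omega_{ij}=\sigma_i\sigma_j$ with independent uniform signs, and let $\cG$ be the event that each sign occurs at least $n/4$ times. Then $\Psi\le\exp\{\beta(\sum_i\sigma_i\sigma'_i)^2/2\}$, so $\bbE\Psi\le(1-\beta n)^{-1/2}$ by (F6). We may take $\beta_*=c/n$.

\medskip\noindent\emph{The prior for $K\ge K_0$.}
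Let $N=\lfloor n/3\rfloor$, and let $k$ be the power of two with $K/200<k\le K/100$. Call $N$ of the nodes rows and another $N$ columns. Give the rows labels $(\sigma_i,a_i)$ and the columns labels $(\tau_j,b_j)$, all independent and uniform on $\{\pm1\}\times[k]$. For a $k\times k$ sign matrix $H$, put
\begin{equation}\label{eq:prior}
\Omega_{ij}=\sigma_i\tau_jH_{a_ib_j}
\end{equation}
when $i$ is a row and $j$ a column, and put $\Omega_e=0$ for all other pairs. There are at most $4k+1\le K$ communities. Let $\cG$ be the event that each of the $4k$ row and column communities has between $N/(4k)$ and $N/k$ nodes. Set $s=2N/k$, and note that $s\ge\log^4n$. Bernstein's inequality gives $\bbP(\cG)\to1$. On $\cG$, Assumption \ref{Ass:2} holds.

Given two copies, divide the rows into $k^2$ cells according to $(a_i,a'_i)$. Let $n_c$ be the size of cell $c$, and put
\[
A_c=\sum_{i\in c}\sigma_i\sigma'_i,\qquad U=\sum_c(A_c^2-n_c)=\|A\|_F^2-N,
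\]
where $A$ is viewed as a $k\times k$ matrix. Let $\cR$ be the event that no value is taken more than $s$ times by $(a_i)$ or by $(a'_i)$. It is independent of the signs. On $\cR$ we have $n_c\le s$, $\|A\|_F^2\le\sum n_c^2\le Ns$ and $\|A\|_\op\le s$. Define $\tilde A,\tilde U,\tilde\cR$ in the same way for the columns. Then $\cG\cap\cG'\subset\cR\cap\tilde\cR$. Since $\log\cosh\beta\ge\beta^2/2-\beta^4/12$,
\begin{equation}\label{eq:Psi}
\Psi=(\cosh\beta)^{-N^2}e^{\beta\ip{\Omega}{\Omega'}}\le\exp\big\{\beta\ip{\Omega}{\Omega'}-N^2\beta^2/2+N^2\beta^4/12\big\}.
\end{equation}
In both remaining cases $N^2\beta_*^4=o(1)$.

\medskip\noindent\emph{Case 2: $K\ge K_0$ and $k^2<N\log k$.}
Let $H$ be a fixed Hadamard matrix, and let $\beta_*=(\log k)/(2N)$, which satisfies \eqref{eq:need}. For $u\in[k]^2$, put $Z_u=\sum_cA_c(H\otimes H)_{cu}$. Each $Z_u$ is a sum of $N$ independent uniform signs. By orthogonality, $k^{-2}\sum_uZ_u^2=N+U$. Averaging over the columns gives
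\[
\bbE_{\rm col}\,e^{\beta\ip{\Omega}{\Omega'}}=\Big(k^{-2}\sum_u\cosh(\beta Z_u)\Big)^N .
\]
We have $\cosh x\le1+x^2/2+x^4e^{|x|}/24$ and $e^{\beta|Z_u|}\le\sqrt k$. On $\cR$, we also have $k^{-2}\sum_uZ_u^4\le Ns\max_uZ_u^2$. Hence, on $\cR$, \eqref{eq:Psi} gives
\[
\log\bbE_{\rm col}\Psi\le N\beta^2U/2+\gamma\max_uZ_u^2/N+o(1),\qquad\gamma=(\log k)^4/\sqrt k .
\]
We bound the two random terms separately and apply Cauchy--Schwarz. Let $y=N\beta^2$, so that $yn_c\le1/4$ on $\cR$ for large $k$. Given the cells, (F6) yields $\bbE e^{y(A_c^2-n_c)}\le e^{2y^2n_c^2}$. Therefore
\[
\bbE[\one_\cR e^{N\beta^2U}]\le e^{2y^2Ns}\le e^{(\log k)^4/k}.
\]
When $8\gamma\le1$, Jensen's inequality and (F6) give
\[
\bbE e^{2\gamma\max_uZ_u^2/N}\le\Big(\sum_u\bbE e^{Z_u^2/(4N)}\Big)^{8\gamma}\le(\sqrt2k^2)^{8\gamma}.
\]
Both bounds tend to one as $k\to\infty$. So \eqref{eq:second} holds if $K_0$ and $n$ are large.

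\medskip\noindent\emph{Case 3: $K\ge K_0$ and $k^2\ge N\log k$.}
Let the entries of $H$ be independent uniform signs. Put $L=(\log k)/20$ and $\beta_*^2=L/(s^2N)$. Then $N^2\beta_*=k\sqrt{LN}/2$, so \eqref{eq:need} holds. Also $\beta^2s^4\le4LN/k^2\le1/2$.

The quantity $\ip{\Omega}{\Omega'}$ is a bilinear form in $H$ and $H'$ with matrix $G=A\otimes\tilde A$. On $\cR\cap\tilde\cR$ we have $\beta^2\|G\|_\op^2\le1/2$. Since $\cosh x\le e^{x^2/2}$, replacing the signs in $H,H'$ by standard normal variables increases the exponential moment. Using $-\log(1-x)\le x+x^2$ on $[0,1/2]$, we get
\[
\log\bbE_{H,H'}e^{\beta\ip{\Omega}{\Omega'}}\le-\tfrac12\log\det(I-\beta^2GG^\top)\le\tfrac12\beta^2\|G\|_F^2+\tfrac12\beta^4\|G\|_\op^2\|G\|_F^2 .
\]
Here $\|G\|_F^2=(N+U)(N+\tilde U)$ and $\|G\|_\op=\|A\|_\op\|\tilde A\|_\op$. Separate the rows from the columns by $2x\tilde x\le x^2+\tilde x^2$, and note that
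\[
\beta^4\|A\|_\op^4(N+U)^2\le2\beta^4N^2s^2\|A\|_\op^2+2\beta^4s^4U^2\le2L^2\|A\|_\op^2/s^2+\beta^2U^2 .
\]
With \eqref{eq:Psi}, this gives $\log\bbE_{H,H'}\Psi\le\Phi+\tilde\Phi+o(1)$, where
\[
\Phi=\beta^2NU/2+\beta^2U^2/2+L^2\|A\|_\op^2/(2s^2)
\]
and $\tilde\Phi$ is its analogue for the columns. By independence, it suffices to prove $\bbE[\one_\cR e^\Phi]\le1+o(1)$.

Let $h=\log n$. Let $U_0$ be the part of $U$ that comes from cells with $n_c\le h$, and let $R=\sum_cn_c^2\one(n_c>h)$. On $\cR$ we have $|U-U_0|\le R\le Ns$, so $U^2\le2U_0^2+2NsR$. Hence
\[
\Phi\le\beta^2NU_0/2+\beta^2U_0^2+2LR/s+L^2\|A\|_\op^2/(2s^2).
\]
By H\"older's inequality, it is enough to show that four times each term has exponential moment at most $1+o(1)$ on $\cR$.

For the first two terms, let $J$ be the number of cells with $n_c\ge2$. Given the cells, $U_0$ is a sum of at most $J$ independent centered variables bounded by $h^2$. So its conditional moment generating function is at most $e^{h^4Jx^2/2}$. When the rows are revealed in turn, each falls in an occupied cell with probability at most $N/k^2$. Thus $J$ is stochastically dominated by a binomial variable with $N$ trials and mean $N^2/k^2=s^2/4$. This and (F6) give
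\[
\bbE e^{2\beta^2NU_0}\le e^{L^2h^4/s^2},\qquad\bbE e^{4\beta^2U_0^2}\le(1-8Lh^4/s^2)^{-1/2}.
\]
Both bounds tend to one, because $s\ge\log^4n$.

For the third term, let $f(x)=\exp\{8Lx\min(x,s)/s\}$ for $x>h$, and $f(x)=1$ otherwise. On $\cR$, $e^{8LR/s}=\prod_cf(n_c)$. With $\mu=N/k^2\le1$, we have $\bbP\{n_c=x\}\le(e\mu/x)^x$. For large $n$,
\[
8L\min(x,s)/s\le\tfrac12\log\{x/(e\mu)\}\qquad\text{for all }x\ge h .
\]
Indeed, this holds at $x=h$ since $Lh/s\to0$, and at $x=s$ since $s/\mu=2k$. It follows between these points by concavity, and beyond $s$ by monotonicity. Hence $\bbE f(n_c)\le1+\sum_{x>h}(e/x)^{x/2}=1+o(n^{-2})$. There are at most $n^2$ cells, so (F4) gives the required bound.

For the last term, (F3) applies on $\cR$ with $v=s$. It shows that $\|A\|_\op^2$ is stochastically dominated by $2s(\log2k+\mathcal E)$, where $\mathcal E$ is standard exponential. Thus
\[
\bbE\big[\one_\cR e^{2L^2\|A\|_\op^2/s^2}\big]\le\frac{(2k)^{4L^2/s}}{1-4L^2/s}\to1 .
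\]
This proves \eqref{eq:second} and completes the proof. \hfill$\square$

\subsection{Proof of Theorem \ref{Thm:poly}}

(i) Let $d=n\rho$, and let $\Delta$ be the matrix $P-Q$ with zero diagonal. Put $R_i=\sum_j\Delta_{ij}^2\le n\rho^2$, $F=\|\Delta\|_F^2=2\theta\le d^2$ and $G=\mathrm{tr}(\Delta^4)$. The mean of $T^{\rm cyc}$ is zero under $H_0$. In general, removing the closed walks that repeat a node gives
\[
\bbE T^{\rm cyc}\ge G-2F\max_iR_i .
\]

To bound the variance, expand $T^{\rm cyc}$ in products of the centered variables $Z_e-\Delta_e$, whose variances are at most $2\rho$. Distinct products are orthogonal. Up to bounded multiplicities, the terms are as follows.
\begin{itemize}
\item Four centered factors contribute $O(d^4)$, and three contribute $O(\rho^3n^2F)$.
\item Two opposite factors contribute $O(\rho^2F^2)$.
\item Two adjacent factors $ij,jk$ have coefficient $(\Delta^2)_{ik}-\Delta_{ij}\Delta_{jk}$. They contribute $O(\rho^2(nG+F^2))$.
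\item One factor $ij$ has coefficient $(\Delta^3)_{ij}-\Delta_{ij}(R_i+R_j-\Delta_{ij}^2)$. These contribute $O(\rho(G^{3/2}+d^2F))$.
\end{itemize}
Therefore
\begin{equation}\label{eq:var}
\Var\,T^{\rm cyc}\lesssim d^4+dG+G^{3/2}.
\end{equation}
Each off-diagonal entry of $ZX$ or $ZY$ is a sum of independent terms that are bounded by one and have second moments at most $2\rho^2$. With probability $1-o(1)$, all these entries are within $C(\rho\sqrt{n\log n}+\log n)$ of their means. When $\rho\ge K^{-1/2}$, this deviation is $o(d/\sqrt K)$. The means vanish under $H_0$, so the size is at most $\alpha$ for large $C_1$.

Now let $\theta\ge C_2d\sqrt K$ with $C_2\ge128$. This forces $d\ge C_2$. Let $\bar\Delta$ be $P-Q$ with the diagonal given by the block models. It has rank at most $2K$, and $\|\bar\Delta\|_F^2\le F+n\rho^2\le2F$. H\"older's inequality for singular values gives
\[
F=\mathrm{tr}(\Delta\bar\Delta)\le G^{1/4}(2K)^{1/4}\sqrt{2F},\qquad\text{so}\qquad G\ge F^2/(8K)\ge C_2^2d^2/2 .
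\]
If $\max_iR_i\le F/(32K)$, then $\bbE T^{\rm cyc}\ge G/2$. By \eqref{eq:var} and Chebyshev's inequality, the test rejects with probability at least $1-\alpha$ when $C_2$ is large.

Otherwise, some node has $R_i\ge8d/\sqrt K$. Since $R_i\le n\rho^2$, we have $\rho\ge K^{-1/2}$. Choose $j,j'\ne i$ with $g_x(j)=g_x(i)$ and $g_y(j')=g_y(i)$. Then
\[
\bbE(ZX)_{ij}-\bbE(ZY)_{ij'}=\sum_{l\ne i,j}\Delta_{il}P_{il}-\sum_{l\ne i,j'}\Delta_{il}Q_{il}\ge R_i-2 .
\]
So one of the two means is at least $4d/\sqrt K-1$ in absolute value, and $T^{\rm row}>d/\sqrt K$ with probability $1-o(1)$.

(ii) Let $\bar M$ be $P+Q$ with the diagonal given by the block models, and let $\Xi=S-\bar M$. The matrix $\bar M$ has rank at most $2K$. With maxima over matrices $A$ of rank at most $2K$,
\begin{align*}
\sum_{j\le2K}\sigma_j(S)^2&=\max_A\{2\,\mathrm{tr}(SA)-\|A\|_F^2\}\\
&=\|\bar M\|_F^2+2\,\mathrm{tr}(\bar M\Xi)+\max_A\{2\,\mathrm{tr}(\Xi(A-\bar M))-\|A-\bar M\|_F^2\}.
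\end{align*}
The first two terms sum to $2F^*+O(n\rho^2)$. Since $A-\bar M$ has rank at most $4K$, the last maximum lies in $[0,4K\|\Xi\|_\op^2]$. The claim follows from (F5) and \eqref{eq:cheb}. \hfill$\square$

\subsection{Proof of Theorem \ref{Thm:lowdeg}}

The idea is to use two spectra with different sums of squares and nearly equal higher power sums. Low-degree polynomials see the spectrum mainly through cycle counts. A single network has no cycles of length two, so these counts do not include the sum of squares. Moment matching of this kind goes back to \cite{LNS}, and a version with the lowest power left unmatched is used in \cite{KV}. The recursion \eqref{eq:rec} is that of Rush et al.\ \cite{RSWY}, and the orthogonal expansion follows Sohn and Wein \cite{SW}.

\medskip\noindent\emph{Step 1: two spectra.}
Use $p,N,k$ and the prior \eqref{eq:prior}, with $H$ a Hadamard matrix. Let $J=\log_2k$. By Markov's inequality for polynomials, $|q'(0)|\le2J^2\max_{[0,1]}|q|$ when $q$ has degree at most $J$. So the function $z$ is at uniform distance at least $1/(2J^2)$ from the span of $1,z^2,\dots,z^J$ on $[0,1]$. By the Hahn--Banach theorem, there are two probability measures on $[0,1]$ whose moments of orders $2,\dots,J$ agree and whose means differ by at least $1/J^2$.

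Let $x_a$ and $y_a$, $a\in[k]$, be their quantiles at $a/k$, where $y$ corresponds to the larger mean. Put $\eta_j=\sum_a(y_a^j-x_a^j)$. Since $z^j$ increases from 0 to 1, $\eta_j$ is within one of $k$ times the difference of the $j$th moments. Also $|\eta_j|\le k=2^J$. For large $K_0$, we obtain
\begin{equation}\label{eq:eta}
k/(2J^2)\le\eta_1\le k,\qquad|\eta_j|\le2^j\quad\text{for all }j\ge2 .
\end{equation}

\noindent\emph{Step 2: the priors.}
Let $\delta^2=\lambda pk/N$, where $\lambda>0$ is a small constant. Since $K\le n\rho$, we have $\delta\le p/4$. On row--column pairs put $\Delta^x_{ij}=\delta\sqrt{x_{a_i}}\,\Omega_{ij}$, and define $\Delta^y$ likewise. All other pairs have probability $p$ in both networks. On row--column pairs, $(P-p,Q-p)$ is given by
\[
\begin{array}{lcc}
&\text{prior }0&\text{prior }1\\
\text{(ii)}&(\Delta^x,\Delta^x)&(\Delta^y+\gamma,\ \Delta^y-\gamma)\\
\text{(i), (iii)}&(\Delta^x,0)&(\Delta^y,0)
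\end{array}
\]
where $\gamma^2=\delta^2\eta_1/k\le\delta^2$. In case (i) we replace $x,y$ by $x\equiv0$ and $y\equiv k^{-1/2}$, for which the second bound in \eqref{eq:eta} still holds. On $\cG$, all these models satisfy Assumptions \ref{Ass:1} and \ref{Ass:2}.

Under prior 1, $\theta=\lambda pN\sqrt k$ in case (i), and $\theta=4\lambda pN\eta_1$ in case (ii). In case (iii), the two means of $\theta$ differ by $\lambda pN\eta_1$, and the standard deviations are at most $\lambda pk\sqrt N=o(pN\eta_1)$. So $\theta$ is as claimed.

In case (ii), multiply $\gamma$ by an independent uniform sign at each pair. This does not change the law of $X+Y$. After this change, it suffices in all three cases to treat polynomials of $(X,Y)$.

\medskip\noindent\emph{Step 3: reduction to a sum over graphs.}
Write the entries of $X$ and $Y$ together as $(Z_\nu)$, with conditional means $p+\Delta_\nu$. A set $G$ of indices is a multigraph in which each pair of nodes can appear at most once for each network. Let $\psi_b(G)=\bbE_b\prod_{\nu\in G}\Delta_\nu$ for $b=0,1$, and define $w$ recursively by
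\begin{equation}\label{eq:rec}
\psi_1(G)=\sum_{F\subset G}w(F)\,\psi_0(G\setminus F).
\end{equation}
Let $\ell=\lfloor n^{1/40}\rfloor$. Under prior 0, put
\[
\varphi_F=\prod_{\nu\in F}\frac{Z_\nu-p-\Delta_\nu}{(p+\Delta_\nu)(1-p-\Delta_\nu)},\qquad u=\sum_{|F|\le\ell}w(F)\varphi_F .
\]
Conditioning on $\Delta$ shows that the $\varphi_F$ are orthogonal and that $\bbE_0\varphi_F^2\le(4/p)^{|F|}$. It also gives $\bbE_0[\varphi_F\prod_{\nu\in G}(Z_\nu-p)]=\one(F\subset G)\psi_0(G\setminus F)$. The products $\prod_{\nu\in G}(Z_\nu-p)$ with $|G|\le\ell$ span the polynomials of degree at most $\ell$. So \eqref{eq:rec} implies $\bbE_0[uf]=\bbE_1f$ for every such $f$, and
\begin{equation}\label{eq:adv}
(\bbE_1f-\bbE_0f)^2=\mathrm{Cov}_0(u,f)^2\le\Var_0f\sum_{1\le|G|\le\ell}w(G)^2(4/p)^{|G|}.
\end{equation}

Solving \eqref{eq:rec} gives
\begin{equation}\label{eq:w}
w(G)=\sum_{j\ge0}(-1)^j\sum\psi_1(F_0)\psi_0(F_1)\cdots\psi_0(F_j),
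\end{equation}
where the inner sum runs over ordered partitions $(F_0,\dots,F_j)$ of $G$ with $F_1,\dots,F_j$ nonempty. Call a multigraph even if it uses only row--column pairs and all its degrees are even. Averaging over the signs shows that $\psi_0$ and $\psi_1$ vanish on all other multigraphs. By \eqref{eq:w}, so does $w$.

Both $\psi_0$ and $\psi_1$ factor over node-disjoint unions. Since \eqref{eq:rec} has a unique solution, $w$ factors too. Thus the sum in \eqref{eq:adv} is at most $e^\Sigma-1$, where $\Sigma$ is the same sum restricted to connected even $G$.

\medskip\noindent\emph{Step 4: cycles.}
A cycle has no proper nonempty even subgraph, so $w(G)=\psi_1(G)-\psi_0(G)$. For a double edge, this is $\delta^2\eta_1/k-\gamma^2=0$ in case (ii), and both moments vanish in the other cases. For a cycle of length $2j\ge4$, average first over the column labels. Since the rows of $H$ are orthogonal, only the terms with all $a_i$ equal remain. Hence $w(G)$ is either $(\delta^2/k)^j\eta_j$ or zero. There are at most $(2N)^{2j}$ such cycles. By \eqref{eq:eta}, cycles contribute at most $\sum_{j\ge2}(16\lambda)^{2j}$ to $\Sigma$.

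\medskip\noindent\emph{Step 5: other graphs.}
Let $G$ be connected and even, but not a cycle. If it has $q\le\ell$ edges and $v$ nodes, then $z=q-v\ge1$. Call the nodes of degree at least four branch nodes. There are at most $z$ of them. Cutting $G$ at these nodes gives $h$ paths, possibly closed, whose interior nodes have degree two. Here $h$ equals $z$ plus the number of branch nodes, so $h\le2z$. Every even subgraph of $G$ is a union of these paths.

Condition on the labels of the branch nodes and on the signs attached to pairs of branch nodes. The products of $\Delta_\nu$ along the different paths are then independent. We claim that, under either prior, a path of length $l$ has conditional mean at most $\delta^lk^{1-l/2}$ in absolute value.
\begin{itemize}
\item For $l=1$, this follows from $|\Delta_\nu|\le2\delta$ and $k\ge4$.
\item For a double edge, the product is at most $\delta^2$ in absolute value.
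\item On any other path, no pair is used twice in $G$, so the terms in $\gamma$ average to zero. Up to sign, the mean is $k^{1-l}$ times an entry of a product of $l$ matrices. Each has spectral norm at most $\delta\sqrt k$, and the claim follows.
\end{itemize}
At most $(h+1)^h$ terms of \eqref{eq:w} are nonzero. Therefore
\[
w(G)^2\le\{(h+1)k\}^{2h}(\delta^2/k)^q\le\{(\ell+1)k\}^{4z}(\lambda p/N)^q .
\]

To count these graphs, follow a closed Euler tour from a row. Exactly $v-1$ steps reach a new node, the last step returns to the start, and the other $z$ steps reach earlier nodes. Each step uses one of the two networks. So there are at most $N^v2^q\ell^{2z}$ graphs with given $(q,z)$. Their total contribution to $\Sigma$ is at most
\[
\sum_{q\ge1}(8\lambda)^q\sum_{z\ge1}\Big(\frac{\ell^2(\ell+1)^4k^4}{N}\Big)^z=o(1),
\]
because $\ell^6k^4\le n^{19/20}$. For small $\lambda$ and large $n$, we get $e^\Sigma-1\le\alpha^2$. The theorem follows from \eqref{eq:adv}. \hfill$\square$

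\begin{thebibliography}{99}\small

\bibitem{Banks} Banks, J., C. Moore, R. Vershynin, N. Verzelen, and J. Xu (2018), Information-theoretic bounds and phase transitions in clustering, sparse PCA, and submatrix localization, \textit{IEEE Transactions on Information Theory}, 64, 4872--4894.

\bibitem{Brahma} Brahma, R., J. Agterberg, and Y. Chen (2026), Two-sample hypothesis testing for subspace equality in network data, arXiv:2606.06482.

\bibitem{Catoni} Catoni, O. (2012), Challenging the empirical mean and empirical variance: A deviation study, \textit{Annales de l'Institut Henri Poincar\'e, Probabilit\'es et Statistiques}, 48, 1148--1185.

\bibitem{Chatterjee} Chatterjee, S., D. Saha, S. Dan, and B. B. Bhattacharya (2023), Two-sample tests for inhomogeneous random graphs in $L_r$ norm: Optimality and asymptotics, in \textit{AISTATS}.

\bibitem{Dan} Dan, S. (2026), Two-sample testing for inhomogeneous random graphs in non-integral $L_r$ norms, arXiv:2609.33968.

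\bibitem{Fu} Fu, K., J. Hu, S. Keita, and H. Liu (2022), Two-sample test for stochastic block models via the largest singular value, arXiv:2211.09123.

\bibitem{Gangrade} Gangrade, A., P. Venkatesh, B. Nazer, and V. Saligrama (2018), Testing changes in communities for the stochastic block model, arXiv:1812.00769.

\bibitem{GLZ} Gao, C., Y. Lu, and H. H. Zhou (2015), Rate-optimal graphon estimation, \textit{The Annals of Statistics}, 43, 2624--2652.

\bibitem{Ghosh} Ghoshdastidar, D., M. Gutzeit, A. Carpentier, and U. von Luxburg (2020), Two-sample hypothesis testing for inhomogeneous random graphs, \textit{The Annals of Statistics}, 48, 2208--2229.

\bibitem{Holland} Holland, P. W., K. B. Laskey, and S. Leinhardt (1983), Stochastic blockmodels: First steps, \textit{Social Networks}, 5, 109--137.

\bibitem{JKLM} Jin, J., Z. T. Ke, S. Luo, and Y. Ma (2024), Optimal network pairwise comparison, arXiv:2408.06987.

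\bibitem{JP} Joag-Dev, K., and F. Proschan (1983), Negative association of random variables with applications, \textit{The Annals of Statistics}, 11, 286--295.

\bibitem{JN} Juditsky, A., and A. Nemirovski (2020), Near-optimal recovery of linear and $N$-convex functions on unions of convex sets, \textit{Information and Inference}, 9, 423--453.

\bibitem{KR} Klein, T., and E. Rio (2005), Concentration around the mean for maxima of empirical processes, \textit{The Annals of Probability}, 33, 1060--1077.

\bibitem{KSS} Kline, P., R. Saggio, and M. S{\o}lvsten (2020), Leave-out estimation of variance components, \textit{Econometrica}, 88, 1859--1898.

\bibitem{KTV} Klopp, O., A. B. Tsybakov, and N. Verzelen (2017), Oracle inequalities for network models and sparse graphon estimation, \textit{The Annals of Statistics}, 45, 316--354.

\bibitem{KV} Kong, W., and G. Valiant (2018), Estimating learnability in the sublinear data regime, in \textit{Advances in Neural Information Processing Systems}, 31.

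\bibitem{Lei} Lei, J. (2016), A goodness-of-fit test for stochastic block models, \textit{The Annals of Statistics}, 44, 401--424.

\bibitem{LR} Lei, J., and A. Rinaldo (2015), Consistency of spectral clustering in stochastic block models, \textit{The Annals of Statistics}, 43, 215--237.

\bibitem{LNS} Lepski, O., A. Nemirovski, and V. Spokoiny (1999), On estimation of the $L_r$ norm of a regression function, \textit{Probability Theory and Related Fields}, 113, 221--253.

\bibitem{LuoGao} Luo, Y., and C. Gao (2023), Computational lower bounds for graphon estimation via low-degree polynomials, arXiv:2308.15728.

\bibitem{PR} Papamichalis, M., and R. Ruane (2026), Evidence thresholds of collapsed structured block models, arXiv:2601.02828.

\bibitem{RSWY} Rush, C., F. Skerman, A. S. Wein, and D. Yang (2022), Is it easier to count communities than find them?, arXiv:2212.10872.

\bibitem{SCPW} Saunderson, J., V. Chandrasekaran, P. A. Parrilo, and A. S. Willsky (2012), Diagonal and low-rank matrix decompositions, correlation matrices, and ellipsoid fitting, \textit{SIAM Journal on Matrix Analysis and Applications}, 33, 1395--1416.

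\bibitem{SW} Sohn, Y., and A. S. Wein (2025), Sharp phase transitions in estimation with low-degree polynomials, in \textit{Proceedings of STOC}.

\bibitem{Tropp} Tropp, J. A. (2012), User-friendly tail bounds for sums of random matrices, \textit{Foundations of Computational Mathematics}, 12, 389--434.

\bibitem{Zhou} Zhou, S. (2019), Sparse Hanson--Wright inequalities for subgaussian quadratic forms, \textit{Bernoulli}, 25, 1603--1639.

\end{thebibliography}
\end{document}
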